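\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE\bf On the absolute stability margin of Lur'e systems with butterfly and multi-loop hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preisach operators with sign-indefinite weights describe butterfly and multi-loop hysteresis. Feedback loops that contain them are usually analyzed by treating the slope of the operator as an arbitrary time-varying gain. We determine how much is lost in this way. For a stable single-input single-output plant of order $n$, we compare the largest symmetric slope bound that is safe for all Preisach operators with the largest one that is safe for all time-varying gains. The worst-case ratio of these margins is of exact order $n$. The upper estimate is a converse of the circle criterion: above $104n$ times the circle bound, a destabilizing Preisach operator always exists. The lower estimate comes from a time-scale separation principle, which follows from return-point memory and is false for time-varying gains. This principle also gives the exact margin, in the limit of widely separated time scales, for sums of any number of first- and second-order modes. The two margins coincide for minimal plants with $n\le2$, and can differ for $n=4$.
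\end{abstract}

\section{Introduction}

A hysteresis loop need not have a single orientation. The strain of a piezoelectric or magnetostrictive sample, plotted against the driving field, traces two lobes in opposite directions \cite{Drincic}. Vasquez-Beltran, Jayawardhana and Peletier \cite{VJP} showed that these butterfly loops, and loops with more lobes, are produced by Preisach operators whose weighting function takes both signs. Since such materials are operated in feedback, one needs to know which Lur'e systems containing these operators are stable.

Many sufficient conditions are available when the loops have one orientation or the branches are monotone \cite{BY,Pare,Gorbet,LR,Ruderman}. For sign-indefinite weights, the criterion of \cite{VJP0}, which is applied in \cite{VJP}, keeps only the relation $\dot y=\psi(t)\dot u$ between input and output rates, with $\psi$ bounded. The circle criterion is then applied to the differentiated loop. One could instead use the exact conditions for time-varying gains \cite{MP,Margaliot}, but the memory of the operator would still play no part. Two questions therefore arise. Does a violation of the circle criterion imply that some hysteresis destabilizes the loop? Can the memory make a loop stable when every test based on the rate relation fails?

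In this work we answer both questions. Consider a stable single-input single-output plant of order $n$ and a symmetric bound on the slope. Let $k_C$ be the bound allowed by the circle criterion, $k_V$ the exact margin for time-varying gains, and $k_H$ the exact margin for Preisach operators. Then $k_C\le k_V\le k_H$, and we prove the following.
\begin{itemize}
\item Every plant satisfies $k_H\le104\,n\,k_C$ (Theorem~\ref{th:converse}).
\item If the plant is a sum of blocks on sufficiently separated time scales, then stability under hysteresis can be certified block by block. For minimal blocks of order at most two, the resulting bound is the limit of $k_H$ as the separation grows (Theorem~\ref{th:sep}).
\item There are plants of order at most $n$ with $k_H\ge c_1n\,k_V$, where $c_1>0$ is an absolute constant (Theorem~\ref{th:gap}). The worst-case value of $k_H/k_V$ is thus of exact order $n$.
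\end{itemize}
In addition, $k_H=k_V$ for minimal plants with $n\le2$, and $k_H>k_V$ for a plant with $n=4$.

The reason for the gap is that a time-varying gain can rectify a fast oscillation of $u$ into a slow drift of $y$. An operator with return-point memory cannot, because its minor loops close. Lemma~\ref{le:drift} expresses this as one inequality that survives uniform limits.

The closest work outside hysteresis concerns time-varying gains. Megretski \cite{Megretski} asked how conservative the circle criterion is for them. Singularly perturbed switched systems are known to be affected by the interaction of fast switching with fast modes \cite{CHMS}. We are not aware of an earlier converse of the circle criterion for Preisach operators, or of an earlier comparison of $k_H$ with $k_V$.

Section~\ref{se:pre} defines the operators and the margins. Section~\ref{se:destab} constructs destabilizing operators, Section~\ref{se:sep} proves the separation principle, and Section~\ref{se:gap} compares the two exact margins. Conclusions are in Section~\ref{se:con}.

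\section{Preliminaries}\label{se:pre}

{\bf Notation.} We write $\osc_I u=\max_Iu-\min_Iu$, and $\hat h$ for the Laplace transform of $h$. A function $f$ is $\tau$-antiperiodic if $f(t+\tau)=-f(t)$. For a stable transfer function $G$ and a bounded periodic $w$, the periodic response is denoted by $Gw$.

\subsection{The Preisach operator}

For $\alpha>\beta$, the relay $\mathcal R_{\alpha,\beta}$ takes the value $+1$ when $u>\alpha$ and $-1$ when $u<\beta$, and otherwise keeps its value. The initial states are consistent with $u(0)$ and are given by a staircase interface, so that the set of relays in state $+1$ is closed under decreasing $\alpha$ and $\beta$. This property is preserved in time. The Preisach operator is
\begin{equation}\label{eq:P}
y(t)=c\,u(t)+\iint_{\alpha>\beta}\mu(\alpha,\beta)\,\mathcal R_{\alpha,\beta}(u)(t)\dd\alpha\dd\beta,
\end{equation}
where $\mu$ is bounded and measurable, has bounded support, and may take both signs. The operator has \emph{slope at most $k$} if, for all $\alpha>\beta$,
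\[
\Big|c+2\!\int_\beta^\alpha\!\mu(\alpha,b)\dd b\Big|\le k,\quad
\Big|c+2\!\int_\beta^\alpha\!\mu(a,\beta)\dd a\Big|\le k .
\]
For $c=0$ these are the slope bounds of \cite{VJP,VJP0}. We allow $c\ne0$ so that a loop shift reduces any slope interval to a symmetric one. The Everett function
\[
E(\alpha,\beta)=c(\alpha-\beta)+2\iint_{\beta<b<a<\alpha}\mu(a,b)\dd a\dd b
\]
is then $k$-Lipschitz in each variable. We use two standard consequences of the staircase geometry \cite{Mayergoyz,BS}.
\begin{itemize}
\item[(P1)] A monotone change of the input by $\Delta$ changes the output by at most $k|\Delta|$.
\item[(P2)] After a monotone fall from $M$ to $m$, a monotone rise to $\upsilon\le M$ changes the output by $E(\upsilon,m)$. After a monotone rise from $m$ to $M$, a monotone fall to $\upsilon\ge m$ changes it by $-E(M,\upsilon)$.
\end{itemize}

\subsection{The Lur'e system and its margins}

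A \emph{plant} of order $n$ is a real triple $(A,B,C)$ with $A\in\R^{n\times n}$ Hurwitz and with a nonzero scalar transfer function $G(s)=C(sI-A)^{-1}B$. We close \eqref{eq:P} with
\begin{equation}\label{eq:lure}
\dot x=Ax-By,\qquad u=Cx .
\end{equation}

\begin{definition}
The loop is \emph{absolutely stable at level $k$} if there are $K,\lambda>0$ such that $|\dot x(t)|\le Ke^{-\lambda t}|\dot x(0)|$ for every operator of slope at most $k$, every initial interface and every solution. The supremum of these $k$ is denoted by $k_H(G)$. \hfill$\triangle$
\end{definition}

In an absolutely stable loop every solution converges to an equilibrium. The rates $v=\dot x$, $z=\dot u$, $w=\dot y$ satisfy the case $D=0$ of the inclusion
\begin{equation}\label{eq:inc}
\dot v=Av-Bw,\quad z=Cv-Dw,\quad |w|\le k|z|;
\end{equation}
see \cite{VJP0} or Lemma~\ref{le:drift}. We consider \eqref{eq:inc} only for $k|D|<1$. Writing $w=\psi z$, it is equivalent to
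\begin{equation}\label{eq:phi}
\dot v=(A-\phi BC)v,\quad \phi=\frac{\psi}{1+\psi D},\quad|\psi(t)|\le k .
\end{equation}
Let $k_V(G+D)$ be the supremum of the $k$ with $k|D|<1$ for which \eqref{eq:inc} is uniformly exponentially stable. With $k_C(G)=1/\|G\|_\infty$, the circle criterion gives
\[
k_C(G)\le k_V(G)\le k_H(G).
\]
The matrix in \eqref{eq:phi} is singular exactly when $1+\psi(G(0)+D)=0$. Hence
\begin{equation}\label{eq:dc}
k_V(G+D)\,|G(0)+D|\le1 .
\end{equation}

\section{Destabilizing Preisach Operators}\label{se:destab}

We call an operator \emph{destabilizing} if the loop has a nonconstant periodic solution or a Lyapunov unstable equilibrium. A solution of \eqref{eq:inc} need not come from any Preisach operator. The following ones do, after a small modification.

\begin{definition}
A \emph{half-wave} at level $k$ is a $\tau$-antiperiodic solution of \eqref{eq:inc} with $Cv>0$ on $(0,\tau)$ and $CAv(0)>0$. \hfill$\triangle$
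\end{definition}

\begin{lemma}\label{le:smooth}
Suppose that there is a half-wave at level $k$, and let $k'>k$. Then there are $\delta\in(0,\tau/2)$ and a smooth $\tau$-antiperiodic $w$ such that $z=-(G+D)w$ satisfies
\begin{equation}\label{eq:strict}
\begin{aligned}
&w=0,\ \ \dot z>0&&\text{on }[-\delta,\delta],\\
&|w|<k'z&&\text{on }[\delta,\tau-\delta].
\end{aligned}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $(v,z,w)$ be the half-wave. On $(0,\tau)$ both $Cv$ and $z=Cv/(1+\psi D)$ are at least a constant times $\min\{t,\tau-t\}$. Also $w(t)=O(|t|)$ near $0$.

Obtain $w_1$ by setting $w$ to zero within distance $\epsilon$ of $\tau\mathbb Z$. The antiperiodic state changes by $O(\epsilon^2)$, uniformly in time. For small $\epsilon$, the new output $z_1$ therefore satisfies $\dot z_1=CAv_1>0$ on $(-\epsilon,\epsilon)$. On $[\epsilon/4,\tau-\epsilon/4]$ it satisfies $z_1>0$ and $|w_1|\le\frac12(k+k')z_1$.

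Convolve $w_1$ and $z_1$ with a smooth probability density supported in $[-\epsilon/4,\epsilon/4]$. Convolution commutes with $G+D$, so \eqref{eq:strict} holds with $\delta=\epsilon/2$.
\end{IEEEproof}

\begin{lemma}\label{le:real}
Let $D=0$. Suppose that either (a) some smooth antiperiodic $w$ satisfies \eqref{eq:strict} with $k'=k$, or (b) $k|G(\sigma)|>1$ for some real $\sigma>0$. Then there is a destabilizing operator of slope at most $k$. It has $c=0$, and its weight is smooth on a triangle and zero elsewhere.
\end{lemma}

\begin{IEEEproof}
We use Masing's rule. Let $F$ be smooth on $[0,2a]$, with $F(0)=F'(0)=0$ and $|F'|\le k$. Put $\mu=\frac12F''(\alpha-\beta)$ for $-a<\beta<\alpha<a$, and $\mu=0$ elsewhere. This operator has slope at most $k$, and $E(\alpha,\beta)=F(\alpha-\beta)$ on the triangle. Its branches from $-a$ and from $a$ are
\begin{equation}\label{eq:branch}
y=F(u+a)-\tfrac12F(2a),\quad y=\tfrac12F(2a)-F(a-u).
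\end{equation}

(a) The function $z$ has one zero $t_0\in(-\delta,\delta)$ and is positive on $(t_0,t_0+\tau)$. Let $u,y$ be the antiperiodic primitives of $z,w$, so that $u=-Gy$. Put $a=-u(t_0)$ and define
\[
F(u(t)+a)=y(t)-y(t_0),\qquad t\in[t_0,t_0+\tau].
\]
Then $F'=w/z$ is smooth, is bounded by $k$, and vanishes near both ends. Since $F(2a)=-2y(t_0)$, the pair $(u,y)$ follows the first branch in \eqref{eq:branch} on this interval. By antiperiodicity it follows the second branch on the next one. It is therefore a periodic solution of the loop.

(b) Put $\psi=-1/G(\sigma)$ and $x_0=(\sigma I-A)^{-1}B/G(\sigma)$. Then $Cx_0=1$ and $(A-\psi BC)x_0=\sigma x_0$. Take $a=1$, and take $F'$ symmetric about $1$ and equal to $\psi$ on $[\frac12,\frac32]$. The rising branch is then $y=\psi u$ for $|u|\le\frac12$. For every small $\epsilon>0$, the function $x=\epsilon e^{\sigma t}x_0$ is a solution on this branch until $u=\frac12$. The equilibrium $x=0$ on the branch is unstable.
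\end{IEEEproof}

We can now prove a converse of the circle criterion.

\begin{theorem}\label{th:converse}
Let $G$ be a plant of order $n$. If $k\|G\|_\infty>104\,n$, then there is a destabilizing Preisach operator of slope at most $k$, of the form in Lemma~\ref{le:real}. In particular, $k_H(G)\le104\,n\,k_C(G)$.
\end{theorem}

\begin{IEEEproof}
After scaling $G$ we may assume that $k>1$ and $\|G\|_\infty=104n$. By Lemmas~\ref{le:smooth} and~\ref{le:real}, it suffices to find a half-wave at level $1$ or to verify (b).

Suppose first that $A-\psi BC$ is not Hurwitz for some $|\psi|\le1$. For such a $\psi$ of least modulus, $1+\psi G(j\omega)=0$ for some real $\omega$. If $\omega\ne0$, a sinusoid is a half-wave. If $\omega=0$, then (b) holds for small $\sigma$.

We may thus assume that $G$ takes no real value of modulus at least $1$ in the closed right half-plane. The norm $\|G\|_\infty$ is attained at a positive frequency, which we scale to $1$.

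\emph{Step 1: there is an odd $m$ with $3\le m<2n$ and $|G(jm)|\le13$.} We use the harmonic-function proof of Kolmogorov's weak-type inequality \cite{Garnett}. The principal root $\Phi=\sqrt{1-G^2}$ is analytic and has positive real part, and $0<\Phi(\sigma)\le1$ for real $\sigma\ge0$. The function
\[
H=\re\frac{2\Phi}{\Phi+12}=1+\frac{|\Phi|^2-144}{|\Phi+12|^2}
\]
is bounded, harmonic and nonnegative. It is at least $1$ where $|G|>13$, and $H(2n)\le2/13$.

Let $W=\{\omega\in(0,2n):|G(j\omega)|>13\}$. The Poisson kernel at the point $2n$ is at least $1/(4\pi n)$ on $W\cup(-W)$. The length of $W$ therefore satisfies $|W|\le4\pi n/13<n$.

The equation $|G(j\omega)|^2=169$ has at most $n$ positive roots, counted with multiplicity. Since $|G(0)|<1$ and $G(\infty)=0$, the set $W$ has at most $n/2$ components. It contains at most $n/2+|W|/2<n$ odd integers, whereas $(0,2n)$ contains $n$ of them. As $1\in W$, the claim follows.

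\emph{Step 2: a half-wave.} Put $\rho=1/(104n)$. Let $w_1$ be the sinusoid of amplitude $\rho$ with $-Gw_1=\sin t$. For $|b|\le2\rho$, consider the $\pi$-antiperiodic functions
\[
w=w_1+b\cos mt,\qquad z=-Gw=\sin t+\eta(t).
\]
Step 1 gives $|\eta|\le26\rho<1/(2m)\le1/6$ and $|\dot\eta|<1/2$. Hence $\dot z>1/3$ on $[-\pi/6,\pi/6]$, and $z(t)\operatorname{sgn}t\ge1/3$ for $\pi/6\le|t|\le\pi/2$. So $z$ has exactly one zero $t_b$ in $[-\pi/2,\pi/2]$, and this zero depends continuously on $b$.

From $|\sin t_b|<1/(2m)$ we get $|mt_b|\le\pi/4$, and so $\cos mt_b>1/2$. Thus $w(t_b)$ is negative for $b=-2\rho$ and positive for $b=2\rho$. Choose $b$ with $w(t_b)=0$.

We have $|\dot w|\le(1+2m)\rho<1/3$, which gives $|w|\le|z|$ on $[-\pi/6,\pi/6]$. The bound $|w|\le3\rho<1/3$ gives the same inequality on the rest of $[-\pi/2,\pi/2]$. Shifting $t_b$ to $0$, we obtain a half-wave at level $1$.
\end{IEEEproof}

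Memoryless nonlinearities admit no such converse. By an energy argument, $1/(s^2+2\zeta s+1)$ is stable with all of them whose slope bound is below $1$, although $k_C\to0$ as $\zeta\to0$.

In low order, the extremal solution of \eqref{eq:inc} is itself a half-wave. This is essentially classical \cite{Margaliot}, and we include a proof that allows $D\ne0$. We use the following facts \cite{Barabanov,Wirth}; see also \cite[Theorem~1]{CGM}. The largest Lyapunov exponent of a linear inclusion depends continuously on its compact convex set of matrices. If this exponent is zero and the matrices have no common nontrivial invariant subspace, then some norm is constant along a nonzero solution on $\R_+$.

\begin{lemma}\label{le:two}
Let $G$ be a minimal plant of order at most two, and suppose that $k=k_V(G+D)$ satisfies $k|D|<1$. Then $k|G(0)+D|=1$, or there is a half-wave at level $k$.
\end{lemma}

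\begin{IEEEproof}
The exponent of \eqref{eq:phi} at level $k$ is zero. A common invariant subspace is invariant under $A$ and $BC$. It therefore lies in $\ker C$ or contains $B$, and is trivial by minimality. Let $v$ be a nonzero solution of constant norm. Assume that $k|G(0)+D|<1$, so that all matrices in \eqref{eq:phi} are invertible.

If $Cv$ had constant sign on $[t_0,\infty)$, then for each $T>t_0$ there would be an admissible constant $\bar\phi$ with
\[
v(T)-v(t_0)=(A-\bar\phi BC)\int_{t_0}^Tv\dd t .
\]
Then $Cv$ and $w$ would be integrable, and $v$ would tend to zero. Hence $Cv$ changes sign infinitely often, and the order is two.

At a zero of $Cv$, its derivative $CAv$ is nonzero by observability. At consecutive zeros $t_1,t_2$, the vectors $v(t_i)$ lie on the line $\ker C$, have equal norms, and give opposite signs to $CAv$. So $v(t_2)=-v(t_1)$. Up to sign and a time shift, the antiperiodic extension of this arc is a half-wave.
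\end{IEEEproof}

\section{Separation of Time Scales}\label{se:sep}

The next lemma retains more of the memory than the rate relation does.

\begin{lemma}\label{le:drift}
For an operator of slope at most $k$, every continuous input and all $s<t$,
\begin{equation}\label{eq:drift}
|y(t)-y(s)|\le k\big(2\osc_{[s,t]}u-|u(t)-u(s)|\big).
\end{equation}
If $u$ is locally Lipschitz, then \eqref{eq:drift} implies that $y$ is locally Lipschitz and that $|\dot y|\le k|\dot u|$ almost everywhere.
\end{lemma}

\begin{IEEEproof}
By symmetry assume $u(s)\le u(t)$. Let $m$ and $M$ be the extreme values of $u$ on $[s,t]$. Continue the input after time $t$ by a monotone rise to $M$. At the end, the relays with $\alpha<M$ are at $+1$, those with $\alpha\ge M$ and $\beta>m$ are at $-1$, and all others are as they were at time $s$.

The same configuration is reached from time $s$ by a monotone fall to $m$ followed by a monotone rise to $M$. Applying (P1) to these three monotone moves gives
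\[
|y(t)-y(s)|\le k\big[(u(s)-m)+(M-m)+(M-u(t))\big],
\]
which is \eqref{eq:drift}. For the last assertion, note that $\osc_{[t,t+h]}u=|\dot u(t)|h+o(h)$ wherever $u$ is differentiable.
\end{IEEEproof}

We call a solution $(x,y)$ of \eqref{eq:lure} \emph{drift-free} if $y$ is continuous and \eqref{eq:drift} holds. This class is preserved by time shifts, scalar multiplication, addition of constant solutions and locally uniform limits.

\begin{lemma}\label{le:ancient}
Suppose that the loop is not absolutely stable at level $k$, and let $\|\cdot\|$ be any norm on $\R^n$. Then there is a drift-free solution on $(-\infty,0]$ with $\|\dot x\|\le1$, $\|\dot x(0)\|=\frac12$ and $y(0)=0$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:inc}, there is $L$ such that $v=\dot x$ always satisfies $\|v(t)\|\le e^{Lt}\|v(0)\|$. For every $T$, some solution has $\|v(T)\|>\frac12\|v(0)\|$, since otherwise iteration would give absolute stability.

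Let $t_T$ maximize $t\|v(t)\|$ on $[0,T]$. Then $t_Te^{Lt_T}\ge T/2$, so $t_T\to\infty$. Moreover $\|v(t)\|\le2\|v(t_T)\|$ on $[t_T/2,t_T]$. Shift $t_T$ to $0$, scale so that $\|v(0)\|=\frac12$, and subtract a constant solution so that $y(0)=0$. On $[-t_T/2,0]$ the functions $v$ and $y$ are uniformly Lipschitz, and the Arzel\`a--Ascoli theorem gives the required limit.
\end{IEEEproof}

Now let $G_i=(A_i,B_i,C_i)$, $1\le i\le r$, be plants, and let $\nu_1>\dots>\nu_r>0$. Consider
\begin{equation}\label{eq:multi}
\dot x_i=\nu_i(A_ix_i-B_iy),\qquad u=\sum_iC_ix_i,
\end{equation}
whose transfer function is $G_\nu(s)=\sum_iG_i(s/\nu_i)$. On the time scale of block $i$, the faster blocks act as a static gain. Accordingly, put
\[
D_i=\sum_{l<i}G_l(0),\quad k_i=k_V(G_i+D_i),\quad k_*=\min_ik_i,
\]
and let $\varepsilon(\nu)=\max_i\nu_{i+1}/\nu_i$, with $\varepsilon(\nu)=0$ if $r=1$.

\begin{theorem}\label{th:sep}
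(a) For every $k<k_*$ there is $\varepsilon_0>0$ such that \eqref{eq:multi} is absolutely stable at level $k$ whenever $\varepsilon(\nu)\le\varepsilon_0$.

(b) If the first block with $k_i=k_*$ is minimal and has order at most two, then $k_H(G_\nu)\to k_*$ as $\varepsilon(\nu)\to0$.
\end{theorem}

\begin{IEEEproof}
(a) Suppose that absolute stability fails along a sequence with $\varepsilon=\varepsilon(\nu)\to0$. Write $e_l=A_lx_l-B_ly=\dot x_l/\nu_l$, and apply Lemma~\ref{le:ancient} with the norm
\[
\|\dot x\|=\max_l\sqrt{\nu_l}\,|e_l| .
\]
Along a subsequence, the maximum at $t=0$ is attained by a fixed index $i$. Rescaling time and amplitude, we may assume $\nu_i=1$. Then $|\dot x_i|\le1$ and $|\dot x_i(0)|=\frac12$, while
\[
|e_l|\le\sqrt\varepsilon\quad(l<i),\qquad|\dot x_l|\le\sqrt\varepsilon\quad(l>i).
\]
For $l<i$ we have $C_lx_l=C_lA_l^{-1}e_l-G_l(0)y$. Hence $\tilde u=u-\sum_{l>i}C_lx_l(0)$ satisfies
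\begin{equation}\label{eq:reduced}
\tilde u+D_iy=C_ix_i+o(1)
\end{equation}
uniformly on bounded intervals. The pair $(\tilde u,y)$ still satisfies \eqref{eq:drift}.

Let $I$ be a compact subinterval of a fixed interval $[-T,0]$. Apply \eqref{eq:drift} between a point where $\tilde u$ is maximal on $I$ and a point where it is minimal. The values of $y$ at these points differ by at most $k\osc_I\tilde u$. Thus \eqref{eq:reduced} and \eqref{eq:drift} give, uniformly in $I$,
\begin{align*}
(1-k|D_i|)\osc_I\tilde u&\le|C_i|\,|I|+o(1),\\
\osc_Iy&\le2k\osc_I\tilde u .
\end{align*}
Here $k|D_i|<1$, by the definition of $k_i$. Since $y(0)=0$, the values $x_i(0)$ and $\tilde u(0)$ are bounded. A subsequence of $(x_i,\tilde u,y)$ therefore converges locally uniformly to Lipschitz functions.

The limits satisfy $\dot x_i=A_ix_i-B_iy$, $\tilde u=C_ix_i-D_iy$ and \eqref{eq:drift}. By Lemma~\ref{le:drift}, $v=A_ix_i-B_iy$ solves \eqref{eq:inc} for $G_i+D_i$ at level $k$. It is bounded on $(-\infty,0]$ and has $|v(0)|=\frac12$. This contradicts exponential stability, since $k<k_i$.

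(b) Let $i$ be the first index with $k_i=k_*$, and scale time so that $\nu_i=1$. If $i>1$, then $k_*<k_{i-1}$, and $k_{i-1}|D_i|\le1$ by \eqref{eq:dc}. If $i=1$, then $D_i=0$. In both cases Lemma~\ref{le:two} applies.

As $\varepsilon\to0$, the functions $G_\nu$ are uniformly bounded on the closed right half-plane, and converge to $G_i+D_i$ at each of its nonzero points. Fix $k>k_*$.

If $k_*|G_i(0)+D_i|=1$, choose $\sigma>0$ with $k|G_i(\sigma)+D_i|>1$. Then $k|G_\nu(\sigma)|>1$ for small $\varepsilon$, and Lemma~\ref{le:real}(b) applies.

Otherwise Lemma~\ref{le:smooth} gives a smooth antiperiodic $w$ satisfying \eqref{eq:strict} for $G_i+D_i$ with $k'=k$. Its mean is zero and its Fourier coefficients decay rapidly, so $G_\nu w\to(G_i+D_i)w$ in $C^1$. The conditions \eqref{eq:strict} are open in $z\in C^1$. Hence Lemma~\ref{le:real}(a) applies to $G_\nu$ for small $\varepsilon$.

In either case $k_H(G_\nu)\le k$ for small $\varepsilon$. Together with (a), this proves the claim.
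\end{IEEEproof}

The case $r=1$ gives the following.

\begin{corollary}
For a minimal plant of order at most two, $k_H=k_V$.
\end{corollary}

The proof of (a) uses only (P1) and the fact that the output is determined by the relay configuration. It therefore also covers the butterfly model of \cite{Drincic}, in which a static map follows a hysteresis operator, when the latter is a Preisach operator and the branches of the composition have slope at most $k$.

\begin{example}
A resonance and a slow creep mode are common ingredients of piezoelectric actuator models \cite{Croft}. Let
\[
G_\nu(s)=\frac{a}{s^2+2\zeta s+1}+\frac{b}{1+s/\nu},
\]
with $a,b\ne0$ and $\zeta>0$. Let $\kappa(\zeta)\le1$ be the classical planar margin $k_V$ of $1/(s^2+2\zeta s+1)$; see \cite{Margaliot}. Then $k_1=\kappa(\zeta)/|a|$ and $k_2=\min\{1/|a|,1/|a+b|\}$, so
\[
\lim_{\nu\to0}k_H(G_\nu)=\min\Big\{\frac{\kappa(\zeta)}{|a|},\frac1{|a+b|}\Big\}.
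\]
\end{example}

\section{Hysteresis versus Time-Varying Gains}\label{se:gap}

We say that a plant \emph{admits growth at level $k$} if there is a periodic $\psi$ with $|\psi|\le k$ such that the monodromy matrix of $\dot v=(A-\psi BC)v$ has spectral radius greater than $1$. In that case $k_V\le k$.

\subsection{A gap of linear size}

We construct blocks that are stable on their own, but that let a rapidly varying gain act on slower blocks as a gain twice as large. The kernels below are exponentials multiplied by trigonometric polynomials, as in concentrated matrix-exponential distributions \cite{Horvath}.

\begin{lemma}\label{le:block}
There are $c_0>0$ and $N_0$ such that, for each integer $N\ge N_0$, some plant $Q_N$ of order at most $4N+5$ has the following properties:
\begin{itemize}
\item[(i)] the inclusion \eqref{eq:inc} with $D=0$ is uniformly exponentially stable at level $1$;
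\item[(ii)] $Q_N(0)=Q_N(2j)=Q_N(6j)=0$;
\item[(iii)] $\re Q_N(j)\le-c_0N$ and $\re Q_N(3j)\ge c_0N$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $J_N(t)$ be the Jackson kernel, that is, the multiple of $(\sin(Nt/2)/\sin(t/2))^4$ with unit mass on $[-\pi,\pi]$. It is an even nonnegative trigonometric polynomial of degree $2N-2$, and its second moment is $O(N^{-2})$ \cite{DL}.

For $\theta\in[2,8]$, let $f_\theta$ be the probability density on $\R_+$ proportional to $e^{-t}J_N((t-\theta)/2)$. For integer $m$, periodicity gives $\hat f_\theta(jm)=I_m/I_0$, where
\[
I_m=\int_0^{4\pi}e^{-(1+jm)t}J_N\Big(\frac{t-\theta}2\Big)\dd t .
\]
Taylor expansion about $\theta$ gives $I_m=2e^{-(1+jm)\theta}+O(N^{-2})$, uniformly for $0\le m\le6$. Consequently, for $\delta=\pm1/N$, the kernel $\frac12(f_{2\pi+\delta}-f_{\pi+\delta})$ has $L^1$ norm at most $1$. Its transform at $jm$ is $e^{-jm\delta}+O(N^{-2})$ for $m=1,3$, and $O(N^{-2})$ for $m=0,2,6$.

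Add a kernel with transform $p(s)/(s+1)^9$, where $p$ is real and has degree at most $8$. By interpolation at the nine points $0,\pm j,\pm2j,\pm3j,\pm6j$, we can choose $p$, with coefficients $O(N^{-2})$, so that the transform of the sum at $jm$ is exactly
\[
0\ \ (m=0,2,6),\qquad e^{-jm\delta}+\vartheta_mN^{-2}\ \ (m=1,3),
\]
where $\vartheta_1=j$ and $\vartheta_3=-j$. The sum has norm at most $1+KN^{-2}$ for an absolute constant $K>0$. Multiply it by $1-KN^{-2}$, and call the result $h_\pm$ according to the sign of $\delta$. For large $N$ we have $\varrho:=\max\|h_\pm\|_1<1$.

Let $Q_N$ be a minimal realization of
\[
Q_N=\frac{\hat h_--\hat h_+}{2-\hat h_+-\hat h_-}.
\]
It is strictly proper. It is stable because $|\hat h_\pm|\le\varrho$ on the closed right half-plane. The functions $\hat h_\pm$ have a common denominator of degree $4N+5$, which bounds the order. Property (ii) holds by construction. For $m=1,3$, expansion in $1/N$ gives
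\[
\frac{Q_N(jm)}N\longrightarrow\frac{2jm}{2K+m^2-2\vartheta_m}.
\]
The real part of this limit is negative for $m=1$ and positive for $m=3$, which proves (iii).

For (i), every solution of \eqref{eq:inc} on $\R_+$ satisfies
\[
2z=h_+*(z+w)+h_-*(z-w)+g,
\]
where the free response $g$ has $\|g\|_1\le K_1|v(0)|$. If $|w|\le|z|$, then $|z+w|+|z-w|=2|z|$. Hence $2(1-\varrho)\int_0^T|z|\dd t\le\|g\|_1$ for all $T$. It follows that $\|v\|_1+\|v\|_\infty\le K_2|v(0)|$. Applying the uniform bound from each time $t\le T$, we get
\[
T|v(T)|\le K_2\int_0^T|v(t)|\dd t\le K_2^2|v(0)| .
\]
This implies uniform exponential stability.
\end{IEEEproof}

The next step is an averaging argument of the kind used in vibrational control \cite{Meerkov} and in \cite{CHMS}.

\begin{lemma}\label{le:amp}
Let $0<\gamma\le1$, $N\ge N_0$ and $c_0N\gamma\ge4$. If a plant $S$ admits growth at level $2\gamma$, then $Q_N(s)+S(s/\nu)$ admits growth at level $\gamma$ for all sufficiently small $\nu>0$.
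\end{lemma}

\begin{IEEEproof}
Let $(A_1,B_1,C_1)$ and $(A_2,B_2,C_2)$ realize $Q_N$ and $S$. The combined system is
\begin{gather*}
\dot v_1=A_1v_1-B_1w,\qquad\dot v_2=\nu(A_2v_2-B_2w),\\
w=\psi z,\qquad z=C_1v_1+C_2v_2 .
\end{gather*}
Fix $\phi\in[-2\gamma,2\gamma]$. By (iii) there are $m\in\{1,3\}$ and $a\in[0,\gamma]$ with $-\frac12a^2\re Q_N(jm)=\phi$. Take $\psi=a\cos mt$.

When $\nu=0$, the vector $v_2$ is constant, and there is a periodic solution with
\[
z=\big(1-a\re(Q_N(jm)e^{jmt})\big)\,C_2v_2 .
\]
Indeed, $\psi z$ consists of $a\cos(mt)\,C_2v_2$ and of terms at frequencies $0$ and $2m$, which $Q_N$ annihilates by (ii). The mean of $w$ is $\phi\,C_2v_2$. By (i), this solution attracts all others with the same $v_2$.

Let $M(\nu)$ be the transition matrix over $[0,2\pi]$. We have just seen that $M(0)$ is the identity on a graph $v_1=\Gamma_\phi v_2$. On the complementary subspace $v_2=0$, it has spectral radius less than $1$. For small $\nu$, the matrix $M(\nu)$ therefore has an invariant graph within $O(\nu)$ of the former one. In the coordinate $v_2$, it acts there as
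\[
I+2\pi\nu(A_2-\phi B_2C_2)+O(\nu^2).
\]
Hence, for each $t>0$, as $\nu\to0$,
\[
M(\nu)^{\lfloor t/(2\pi\nu)\rfloor}\to
\begin{pmatrix}0&\Gamma_\phi X\\0&X\end{pmatrix},\quad X=e^{(A_2-\phi B_2C_2)t}.
\]

By approximation in $L^1$, the periodic gain that gives growth for $S$ can be taken piecewise constant. Apply the construction to each of its pieces, and concatenate. This gives a periodic $\psi$ with $|\psi|\le\gamma$. Its monodromy matrix converges to a block triangular matrix whose lower diagonal block is the monodromy matrix for $S$. The spectral radius thus exceeds $1$ for small $\nu$.
\end{IEEEproof}

\begin{theorem}\label{th:gap}
There is an absolute constant $c_1>0$ such that, for every $n\ge1$,
\[
c_1n\le\sup_G\frac{k_H(G)}{k_V(G)}\le104\,n,
\]
where the supremum is over all plants of order at most $n$.
\end{theorem}

\begin{IEEEproof}
The upper bound follows from Theorem~\ref{th:converse} and $k_C\le k_V$.

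Fix an integer $N_*\ge\max\{N_0,4/c_0\}$ and an integer $r\ge1$. Start with $S_0(s)=-1/(s+1)$, which has $k_V=1$ and admits growth at level $2$. For $0\le i<r$, put
\[
S_{i+1}(s)=Q_{2^iN_*}(s)+S_i(s/\varepsilon_i).
\]
Choose each $\varepsilon_i$ in turn so small that Lemma~\ref{le:amp} applies with $\gamma=2^{-i}$. Then $k_V(S_r)\le2^{1-r}$.

The plant $S_r$ has the form \eqref{eq:multi}. Its blocks are the plants $Q_{2^iN_*}$, followed by $S_0$, and the ratios of consecutive time scales are the $\varepsilon_i$. All the static gains $D_i$ vanish by (ii), so $k_*=1$ by (i). The blocks do not depend on the $\varepsilon_i$. We may therefore also require each $\varepsilon_i$ to lie below the threshold of Theorem~\ref{th:sep}(a) for $k=\frac12$. This gives $k_H(S_r)\ge\frac12$.

The order of $S_r$ is at most
\[
1+\sum_{i<r}(4\cdot2^iN_*+5)\le9N_*2^r,
\]
and $k_H(S_r)/k_V(S_r)\ge2^{r-2}$. If $n\ge18N_*$, take the largest $r$ with $9N_*2^r\le n$. The ratio is then at least $n/(72N_*)$. For smaller $n$, the same bound follows from $k_H\ge k_V$.
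\end{IEEEproof}

Since $k_C\le k_V$, the same plants show that the factor $n$ in Theorem~\ref{th:converse} cannot be improved. They also show that Theorem~\ref{th:sep}(a) is false for time-varying gains.

\subsection{A gap in order four}

A second mechanism operates in low order. On the envelope of a narrow-band oscillation, a Preisach operator acts as a memoryless nonlinearity, whereas a time-varying gain remains time-varying.

\begin{proposition}\label{pr:four}
Let $g(s)=1/(s^2+s+p)$. There are $p>\pi/2$ and $\Omega>0$ such that the fourth-order plant $G(s)=g(s-j\Omega)+g(s+j\Omega)$ satisfies $k_V(G)<\pi/2\le k_H(G)$.
\end{proposition}

\begin{IEEEproof}
Identify $\R^4$ with $\mathbb C^2$, and realize $G$ by
\[
\dot x_1=j\Omega x_1+x_2,\quad\dot x_2=(j\Omega-1)x_2-px_1-2y,
\]
with $u=\re x_1$. Writing $\dot x=(Z,\dot Z)e^{j\Omega t}$, we obtain
\begin{equation}\label{eq:env}
\ddot Z+\dot Z+pZ=-2we^{-j\Omega t},\quad z=\re(Ze^{j\Omega t}).
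\end{equation}

\emph{Time-varying gains.} Consider $\ddot Z+\dot Z+(p+\psi)Z=0$, first with $p=\pi/2$. For $\psi=-\pi/2$, the transition matrix tends, as the duration grows, to the map $(Z,\dot Z)\mapsto(Z+\dot Z,0)$. For $\psi=\pi/2$, the state $(1,0)$ is carried to $(0,-\sqrt\pi e^{-t_*/2})$ in time
\[
t_*=\frac{\pi-\arctan2\omega}{\omega},\qquad\omega=\sqrt{\pi-\tfrac14}.
\]
Since $\omega>1.7$ and $\arctan2\omega>1.24$, we have $t_*<1.12<\log\pi$. The product of the two maps thus has an eigenvalue of modulus greater than $1$.

By continuity, we can fix $p>\pi/2$ and a $T_0$-periodic $\psi$ with $\sup|\psi|<\pi/2$ that give growth in this equation. With $w=\psi z$, the right side of \eqref{eq:env} is $-\psi Z-\psi\bar Ze^{-2j\Omega t}$. Let $\Omega\to\infty$ through multiples of $2\pi/T_0$. By the Riemann--Lebesgue lemma, the last term does not affect the limit of the monodromy matrix. So $k_V<\pi/2$ for all large such $\Omega$.

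\emph{The limit equation for hysteresis.} Fix $T$. Take a sequence $\Omega\to\infty$, operators of slope at most $\pi/2$, and solutions with $|(Z,\dot Z)(0)|=1$. On $[0,T]$, the functions $Z,\dot Z,\ddot Z$ are uniformly bounded. Along a subsequence, $Z\to Z_\infty$ in $C^1$.

Two integrations by parts give constants $u_0$ such that
\[
U:=\Omega(u-u_0)=\im(Ze^{j\Omega t})+O(1/\Omega).
\]
The rescaled Everett functions $\Omega E(u_0+\alpha/\Omega,u_0+\beta/\Omega)$ are uniformly Lipschitz and vanish on the diagonal. We may assume that they converge locally uniformly to some $E_\infty$.

Fix $t_0\in(0,T)$ with $Z_\infty(t_0)=\ell e^{j\varphi}$ and $\ell>0$, and put $\theta=\Omega t+\varphi$. Over a bounded number of carrier periods around $t_0$, we have $U=\ell\sin\theta+o(1)$. There $U$ is monotone between alternating extrema $\pm\ell+o(1)$, because the phase of $Ze^{j\Omega t}$ is strictly increasing.

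By (P2), and by (P1) for any overshoot of the previous extremum, the change in $\Omega y$ since the last extremum is $E_\infty(\ell\sin\theta,-\ell)+o(1)$ on rising arcs. On falling arcs it is $-E_\infty(\ell,\ell\sin\theta)+o(1)$. Thus, up to a constant and $o(1)$, $\Omega y$ equals a $2\pi$-periodic function $Y_\ell(\theta)$ determined by $\ell$ and $E_\infty$. It satisfies $Y_\ell'=\psi_\ell(\theta)\,\ell\cos\theta$ with $|\psi_\ell|\le\pi/2$.

We have $\mathrm d(\Omega y)/\mathrm d\theta=w$. By integration by parts, the mean of $2we^{-j\Omega t}$ over $[t_0,t_0+2\pi/\Omega]$ tends to $\mathcal N(\ell)Z_\infty(t_0)$, where
\[
\mathcal N(\ell)=\frac1\pi\int_0^{2\pi}\psi_\ell(\theta)\cos\theta\,e^{-j\theta}\dd\theta .
\]
This function is bounded, and continuous for $\ell>0$. If $Z_\infty(t_0)=0$, the mean tends to $0$. By dominated convergence, these means identify the weak limit in \eqref{eq:env}. Hence $Z_\infty$ solves
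\begin{equation}\label{eq:limit}
\ddot Z+\dot Z+q(|Z|)Z=0,\qquad q=p+\mathcal N .
\end{equation}

\emph{Stability of the limit.} Put $q_0=\pi/2+\mathcal N$. It is given by the same integral as $\mathcal N$, with $\psi_\ell$ replaced by a function with values in $[0,\pi]$. For every $\xi>0$,
\begin{align*}
|\im q_0|-\frac{\re q_0}\xi
&\le\int_0^{2\pi}\Big(\sin\theta\cos\theta-\frac{\cos^2\theta}\xi\Big)_+\dd\theta\\
&=1-\frac{\arctan\xi}\xi\le\frac\xi4 .
\end{align*}
The last step follows by integrating $t^2/(1+t^2)\le t/2$ over $[0,\xi]$. Optimizing in $\xi$ gives $(\im q_0)^2\le\re q_0$, that is,
\begin{equation}\label{eq:parabola}
(\im q)^2\le\re q-(p-\pi/2).
\end{equation}
Define
\[
V=\frac{|\dot Z|^2+\re(\bar Z\dot Z)}2+\frac{|Z|^2}4+\int_0^{|Z|}\ell\re q(\ell)\dd\ell .
\]
Along \eqref{eq:limit},
\[
\dot V=-\tfrac12|\dot Z|^2-\tfrac12\re q\,|Z|^2+\im q\,\im(Z\dot{\bar Z}).
\]
By \eqref{eq:parabola}, both $V$ and $-\dot V$ are comparable to $|Z|^2+|\dot Z|^2$, with constants depending only on $p$.

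We can therefore choose $T$, depending only on $p$, so that every such limit satisfies $|(Z,\dot Z)(T)|\le\frac14$. The subsequence argument then shows that, for all large $\Omega$, every solution of the loop has $|\dot x(T)|\le\frac12|\dot x(0)|$. Iteration gives absolute stability at level $\pi/2$.
\end{IEEEproof}

We make no claim about order three. There the question is tied to the existence of an antiperiodic extremal solution of \eqref{eq:inc}. This is studied in \cite{Rapoport}, and \cite{CGM} reports a gap in a related argument.

\section{Conclusion}\label{se:con}

We have compared Preisach hysteresis of bounded slope with the time-varying gains that are used to represent it. The circle criterion is necessary for absolute stability up to a factor linear in the plant order. No test based only on the rate relation can do better by more than a constant in the worst case, because such a test ignores that minor loops close. That property yields a separation principle, and with it the limiting margin for sums of widely separated first- and second-order modes. A finite exact test for a general plant, and the comparison of the two margins in order three, are not settled here.

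\end{document}
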